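# Sharp Limits on Tracking by Constraint Control of Suslov's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Suslov's problem can track a prescribed angular velocity when the nonholonomic constraint is the control. We first treat a Lie group of dimension $N$ with $1\le m\le N-2$ constraints, on a fixed energy level and time interval. If the turning rate of the constraints has $L^2$ norm at most $M$, then the worst-case $L^2$ error, over a sufficiently large ball of targets with $k$ bounded derivatives, has exact order $M^{-\min(k,\,2m+3)}$ as $M\to\infty$. We then treat the rigid body with the cost of Putkaradze and Rogers, for fixed terminal time and no acceleration penalty. As the steering weight $\beta$ tends to zero, the worst-case optimal cost has order $\beta^{5/6}$ for every $k\ge5$. Finally, for each small $\beta$ we construct an analytic target for which any piecewise $C^1$ continuation in $\beta$ from the singular solution misses the optimal cost by a factor of at least $c\beta^{-1/6}$.

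**Contents.** 1. Introduction · 2. Background · 3. Suslov's Tracking Problem for an Arbitrary Group · 4. Suslov's Tracking Problem for Rigid Body Motion · 5. Continuation from the Singular Solution · 6. Conclusions

## 1 Introduction

A nonholonomic system can be steered by applying forces to it or by moving its constraints; see [2, 3] for background. Putkaradze and Rogers [1] proposed a control of the second kind for Suslov's problem, in which the body angular velocity satisfies $\langle\xi,\Omega\rangle=0$. Turning $\xi(t)$ redirects the reaction torque without doing work. They proved accessibility on the energy ellipsoid, and controllability for a spherical body. They also computed controls that make $\Omega$ follow a spiral-shaped target $\Omega_d$.

Their computation starts from an exact solution. Suppose that the torque $\mathbb I\dot\Omega_d-(\mathbb I\Omega_d)\times\Omega_d$ required by the target never vanishes. Then pointing $\xi$ along it tracks the target perfectly [1, Section 5.1]. With a penalty $\frac\beta2|\dot\xi|^2$ on steering, this costs $O(\beta)$, but the constant depends on the target. When the required torque passes close to zero, its direction swings rapidly, and exact tracking becomes arbitrarily expensive. We ask what the best control can guarantee for all targets of a given smoothness.

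Physically, the answer comes from a balance. Turning $\xi$ through a fixed angle in time $\tau$ costs about $\beta/\tau$. Failing to turn it, near an almost-zero of the torque, leaves an error $\tau^2$ for a time $\tau$, which costs $\tau^5$. The two costs agree at $\beta^{5/6}$. We prove that this is the worst-case order for targets with five or more bounded derivatives, although such targets may have arbitrarily many almost-zeros. Here the terminal time is fixed and $\dot\Omega$ is not penalized. With $m$ constraints on a group of dimension at least $m+2$, the number five becomes $2m+3$, whatever the group and the inertia. The same examples expose a limit of the continuation method of [1].

The closest quantitative theory concerns the complexity of nonholonomic motion planning, developed by Jean [4], Gauthier and coauthors [5], Jean and Prandi [6], and Motta and Prandi [7]. There a fixed non-admissible curve in the full state space is approximated, and the exponents come from the depth of Lie brackets. Here only $\Omega$ is prescribed, and our worst-case targets can be followed exactly. Rates for singular or weakly penalized control are studied in other settings in [8, 9], and tracking through singularities of the inverse dynamics in [10]. To our knowledge, the exponents below have not been obtained before. Our upper bound uses a slowly varying length scale in the manner of Fefferman and Phong [11]. It is related in spirit to the estimates of Ghisi and Gobbino [12] for roots of smooth functions.

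Section 2 formulates the problem and removes the drift. Section 3 derives matching lower and upper bounds for an arbitrary group (Theorem 3.3.1). Section 4 applies them to the rigid body (Theorem 4.2.1). Section 5 treats continuation (Theorem 5.2.2), and Section 6 summarizes the results.

## 2 Background: Moving Constraints, Tracking Error, and Removal of the Drift

### 2.1 Suslov's Equations with Several Moving Constraints

Let $\mathfrak g$ be a Lie algebra of dimension $N$, and let $\mathbb I:\mathfrak g\to\mathfrak g^*$ be symmetric and positive definite. Fix an energy $e_S>0$ and give $\mathfrak g$ the inner product $(\Omega,\Omega')=\langle\mathbb I\Omega,\Omega'\rangle/(2e_S)$. The energy ellipsoid $E$ is then the unit sphere. The Euler vector field
$$B(\Omega)=\mathbb I^{-1}\operatorname{ad}^*_\Omega\mathbb I\Omega$$
is quadratic and tangent to $E$.

Impose $m$ independent constraints $\langle\xi_i(t),\Omega\rangle=0$. Let $P(t)$ be the orthogonal projector onto the span of the vectors $\mathbb I^{-1}\xi_i(t)$. The Lagrange–d'Alembert equations are
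$$P\Omega=0,\qquad (1-P)\big(\dot\Omega-B(\Omega)\big)=0. \tag{2.1}$$
A *motion* is an absolutely continuous solution $(\Omega,P)$ with $\Omega\in E$. We measure the turning rate by the operator norm $|\dot P|$, which does not depend on how the $\xi_i$ are normalized.

We assume $1\le m\le N-2$. If $m=N-1$, the constraints dictate $\Omega$ and every Lipschitz target is followed exactly. After an affine change of time, we work on $[-1,1]$.

### 2.2 Steering Effort and Tracking Error

A *target* is a Lipschitz curve $\Omega_d:[-1,1]\to E$. Its *residual* is
$$w=\dot\Omega_d-B(\Omega_d).$$
For an integer $k\ge1$, let $\mathcal T_k(R)$ be the set of targets with $W^{k,\infty}$ norm at most $R$. Writing $p'$ for the conjugate exponent of $p$, we fix
$$1<p\le\infty,\qquad p'\le q\le\infty,\qquad s=p'\Big(m+1+\frac1q\Big). \tag{2.2}$$
The least error attainable with effort $M$ is
$$\operatorname{err}(M,\Omega_d)=\inf\big\{\|\Omega-\Omega_d\|_q:\ (\Omega,P)\text{ a motion},\ \|\dot P\|_p\le M,\ \Omega(\pm1)=\Omega_d(\pm1)\big\}.$$
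The main case is $p=q=2$, where $s=2m+3$. The case $p=\infty$ is the hard bound on the turning rate mentioned in [1, Section 4.4].

Positive constants $c,C$ may depend on $\mathfrak g,\mathbb I,e_S,m,k,p,q,R$, and later on the weights $\alpha,\gamma$. They do not depend on the individual target, on $M$, or on $\beta$.

### 2.3 Removal of the Drift

Let $d=N-1$, let $\Phi_t$ be the flow of $B$ on $E$, and let $\chi:\mathbb R^d\to E$ be an inverse stereographic projection. Put
$$\Psi(t,x)=\Phi_t(\chi(x)),\qquad A(t,x)=\partial_x\Psi(t,x).$$
The map $\Psi$ is analytic and $A$ is injective. If $\Omega(t)=\Psi(t,x(t))$, then
$$\dot\Omega-B(\Omega)=A(t,x)\,\dot x. \tag{2.3}$$

A *flat pair* $(x,Q)$ consists of a Lipschitz curve in $\mathbb R^d$ and a Lipschitz family of orthogonal projectors of rank $m$, with $Q\dot x=\dot x$. Let $P$ project onto $A(t,x)\operatorname{ran}Q$. This space is tangent to $E$ at $\Omega$, so (2.3) shows that $(\Omega,P)$ is a motion.

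The projector $P$ is a smooth function of $(t,x,Q)$. Hence, if $\Omega_d=\Psi(t,y(t))$ and $|x|,|\dot x|,|y|\le C$, then
$$|\dot P|\le C(1+|\dot Q|),\qquad |\Omega-\Omega_d|\le C|x-y|. \tag{2.4}$$

Every $\Omega_d\in\mathcal T_k(R)$ has such a representation with $\|y\|_{W^{k,\infty}}\le C$. Indeed, the curve $\Phi_{-t}(\Omega_d(t))$ has bounded length, so its $\epsilon$-neighborhood has volume $O(\epsilon^{d-1})$. Since $d\ge2$, the pole of $\chi$ can be placed at distance at least $c$ from the curve. By compactness, all constants are uniform in the pole.

## 3 Suslov's Tracking Problem for an Arbitrary Group

### 3.1 Derivation of the Lower Bound

The lower bound needs only the second equation in (2.1). Call an absolutely continuous solution of that equation a *competitor* if either $\Omega\in E$, or $q=2$ and $\|\Omega-\Omega_d\|_2\le1$. Every motion is a competitor. For an interval $I\subset[-1,1]$ of length $\tau$, put
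$$\theta_I=\tau^{1/p'}\|\dot P\|_{L^p(I)}\ \ge\ \int_I|\dot P|\,dt .$$

**Lemma 3.1.1.** *Let $(\Omega,P)$ be a competitor with $\theta_I\le1$. Let $e$ be a unit vector with $P(t_*)e=0$ for some $t_*\in I$. Suppose that $\psi$ vanishes at the ends of $I$, with $|\psi|\le1$ and $|\dot\psi|\le3/\tau$. Then*
$$\Big|\int_I\psi\,(e,w)\,dt\Big|\le\theta_I\int_I|w|\,dt+C\tau^{-1/q}\|\Omega-\Omega_d\|_{L^q(I)}. \tag{3.1}$$

*Proof.* Put $\tilde e=(1-P)e$ and $\Delta=\Omega-\Omega_d$. Since $|\tilde e-e|\le\theta_I$, replacing $e$ by $\tilde e$ accounts for the first term on the right. We have $(\tilde e,\dot\Omega-B(\Omega))=0$, so integration by parts gives
$$\int_I\psi\,(\tilde e,w)\,dt=\int_I\Big(\frac{d}{dt}(\psi\tilde e),\Delta\Big)dt+\int_I\psi\,\big(\tilde e,B(\Omega)-B(\Omega_d)\big)\,dt .$$
As $q'\le p$, Hölder's inequality gives
$$\Big\|\frac{d}{dt}(\psi\tilde e)\Big\|_{L^{q'}(I)}\le(3+\theta_I)\tau^{-1/q}.$$
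Also $|B(\Omega)-B(\Omega_d)|\le C(|\Delta|+|\Delta|^2)$. For either kind of competitor, the integral of this over $I$ is at most $C\|\Delta\|_{L^q(I)}$. Since $\tau\le2$, (3.1) follows. ∎

Fix $\chi$, and regard $\mathbb R^{m+1}$ as a subspace of $\mathbb R^d$.

**Lemma 3.1.2.** *Fix $C_0>0$ and a smooth $g:[0,1]\to\mathbb R^{m+1}$ with linearly independent components. There are $c_*,c>0$ with the following property. Suppose that $\Omega_d=\Psi(t,y(t))$ with $|y|+|\dot y|\le C_0$, and that*
$$\dot y(t)=b\,g\big((t-t_0)/\tau\big)\quad\text{on } I=[t_0,t_0+\tau],\qquad b>0,\quad \tau\le c_*.$$
*Then every competitor with $\theta_I\le c_*$ satisfies $\|\Omega-\Omega_d\|_{L^q(I)}\ge c\,b\,\tau^{1+1/q}$.*

*Proof.* Let $\sigma=(t-t_0)/\tau$ and $A_0=A(t_0,y(t_0))$. By (2.3), $w=b\,(A_0g(\sigma)+O(\tau))$ on $I$. The space $A_0\mathbb R^{m+1}$ has dimension $m+1$, so it contains a unit vector $e$ with $P(t_0)e=0$.

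The function $\ell(\sigma)=(e,A_0g(\sigma))$ is a linear combination of the components of $g$. Since $e\in A_0\mathbb R^{m+1}$, its coefficient vector has norm between $c$ and $C$. Linear independence gives $\int_0^1\sigma(1-\sigma)\ell^2\,d\sigma\ge c$.

Take for $\psi$ a small fixed multiple of $\sigma(1-\sigma)\ell(\sigma)$. The left side of (3.1) is at least $b\tau(c-C\tau)$, and $\int_I|w|\le Cb\tau$. The claim follows when $c_*$ is small. ∎

We apply this lemma to three kinds of target. In the first two, $M$ is large and the competitor satisfies $\|\dot P\|_p\le M$.

**A target with one almost-zero.** For $0<a\le1$, let $\Omega_d^a=\Psi(t,y(t))$, where
$$\dot y=(t^m,\ a\,t^{m-1},\ \dots,\ a^m),\qquad y(0)=0. \tag{3.2}$$
This family is analytic in $(t,a)$ up to $a=0$, so it is bounded in every $W^{k,\infty}$. Its residual never vanishes when $a>0$.

Take $I=[0,a]$, $b=a^m$ and $g=(\sigma^m,\dots,\sigma,1)$. If $a=(c_*/M)^{p'}$, then $\theta_I\le c_*$, and therefore
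$$\|\Omega-\Omega_d^a\|_q\ge c\,a^{m+1+1/q}\ge cM^{-s}. \tag{3.3}$$

**A rapidly oscillating target.** Let $g=(\cos2\pi j\sigma)_{j=1}^{m+1}$, $n=\lceil2M/c_*\rceil$ and $\tau=2/n$. Set
$$\dot y=\tau^{k-1}g\big((t+1)/\tau\big),\qquad y(-1)=0 .$$
These targets are analytic and bounded in $W^{k,\infty}$. Their residuals never vanish, because $\cos2\pi\sigma$ and $\cos4\pi\sigma$ have no common zero.

On at least half of the $n$ periods $I$ we have $\|\dot P\|_{L^p(I)}\le\tau^{1/p}M$, and hence $\theta_I\le\tau M\le c_*$. Combining these periods gives
$$\|\Omega-\Omega_d\|_q\ge c\,(n/2)^{1/q}\tau^{k+1/q}\ge cM^{-k}. \tag{3.4}$$

**A single smooth target.** Let $\omega(M)>0$ tend to zero as $M\to\infty$. Choose smooth cutoffs $\varphi_i$ with disjoint supports in $(-1,1)$, each equal to $1$ near a point $t_i$. Put $y(0)=0$ and
$$\dot y=\sum_{i\ge1}b_i\varphi_i(t)\big((t-t_i)^m,\ a_i(t-t_i)^{m-1},\ \dots,\ a_i^m\big).$$
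First choose $b_i>0$ so that the $i$th term has $C^i$ norm at most $2^{-i}$ for every $a_i\in[0,1]$. This makes $y$ smooth.

Put $M_i=c_*a_i^{-1/p'}$. For small $a_i$, Lemma 3.1.2 on $[t_i,t_i+a_i]$ shows that effort at most $M_i$ leaves an error of at least $cb_iM_i^{-s}$. Now take $a_i$ so small that also $M_i\ge i$ and $\omega(M_i)\le cb_i$. Then every competitor satisfies
$$\|\dot P\|_p\le M_i\quad\Longrightarrow\quad\|\Omega-\Omega_d\|_q\ge\omega(M_i)M_i^{-s}. \tag{3.5}$$

### 3.2 Local Steering Maneuvers

To match these bounds, we follow the target exactly except on a few short intervals. This subsection provides the maneuvers and a way to locate those intervals. All projectors are orthogonal, have rank $m$, and act on $\mathbb R^d$.

**Lemma 3.2.1.** *Any two projectors $Q_0,Q_1$ are joined by a smooth path $Q_\sigma$, $0\le\sigma\le1$, of speed at most $\pi/2$, such that*
$$|(1-Q_\sigma)v|\le|(1-Q_0)v|+|(1-Q_1)v|\qquad\text{for all }v.$$

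*Proof.* Use principal angles. The space $\mathbb R^d$ is the orthogonal sum of a subspace on which $Q_0=Q_1$ and of invariant planes in which the two ranges are lines at an angle $\phi\in(0,\pi/2]$. Rotate each line uniformly. Its unit normal in the plane is
$$\nu_\sigma=\frac{\sin((1-\sigma)\phi)}{\sin\phi}\,\nu_0+\frac{\sin(\sigma\phi)}{\sin\phi}\,\nu_1 .$$
Both coefficients lie in $[0,1]$. This proves the inequality in each plane, and Minkowski's inequality combines the summands. ∎

**Lemma 3.2.2 (Exact maneuver).** *Let $f:I=[t_0,t_1]\to\mathbb R^d$ be Lipschitz and nowhere zero, and let $Q_if(t_i)=f(t_i)$ for $i=0,1$. There is a Lipschitz family $Q$ with*
$$Q(t_i)=Q_i,\qquad Qf=f,\qquad |\dot Q|\le C\big(|\dot f|/|f|+1/|I|\big).$$

*Proof.* Put $n=f/|f|$ and solve $\dot U=(\dot nn^{\mathsf T}-n\dot n^{\mathsf T})U$ with $U(t_0)=1$. Then $U$ is orthogonal and $U(t)n(t_0)=n(t)$. Both $Q_0$ and $U(t_1)^{-1}Q_1U(t_1)$ fix $n(t_0)$. Therefore so does the path $\tilde Q$ joining them in Lemma 3.2.1. Parametrize that path by $I$ and take $Q=U\tilde QU^{-1}$. ∎

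**Lemma 3.2.3 (Approximate maneuver).** *Let $f:I=[t_0,t_1]\to\mathbb R^d$ be measurable and let $\epsilon>0$. For $i=0,1$, let $\pi_i$ be a polynomial of degree less than $m$, with values in $\operatorname{ran}Q_i$, such that $|f-\pi_i|\le\epsilon$ on $I$. There are a Lipschitz family $Q$ and a function $v$ with*
$$Q(t_i)=Q_i,\qquad |\dot Q|\le C/|I|,\qquad Qv=v,\qquad |v-f|\le C\epsilon,\qquad \int_Iv=\int_If .$$

*Proof.* Rescale so that $I=[0,2]$ and $\epsilon=1$. On $[0,1]$, use the path of Lemma 3.2.1 and put $v=Qf$. Then $|v-f|\le2$. On $[1,2]$, we must start and end at $Q_1$, keep $v-\pi_1$ bounded, and arrange that
$$\int_1^2(v-\pi_1)=z,\qquad\text{where } z=\int_0^1(f-v)+\int_1^2(f-\pi_1),\quad |z|\le3 .$$
Write $(1-Q_1)z=\zeta e$, where $0\le\zeta\le3$ and $e$ is a unit vector normal to $\operatorname{ran}Q_1$.

Let $K=\max_{[1,3/2]}|\pi_1|$. Since the degree is bounded, $|\dot\pi_1|\le CK$ on that interval. So there is a unit vector $u\in\operatorname{ran}Q_1$ such that $u\cdot\pi_1\ge K/2$ on a subinterval whose length depends only on $m$. Let $\varphi$ be the tent function of height $1$ on this subinterval. Put $c_m=\frac14\int\varphi$ and $b=3/c_m$.

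Let $R_\phi$ be the rotation through $\phi$ from $u$ towards $e$. For $\sigma\in[0,1]$, define on $[1,3/2]$
$$Q=R_{\sigma\varphi}\,Q_1R_{\sigma\varphi}^{-1},\qquad v=R_{\sigma\varphi}(\pi_1+bu).$$
The component of $\int_1^{3/2}(v-\pi_1)$ normal to $\operatorname{ran}Q_1$ is $e$ times
$$\int\sin(\sigma\varphi)\,(u\cdot\pi_1+b)\,dt\ \ge\ c_m\sigma(K+b).$$
This integral vanishes at $\sigma=0$, so it equals $\zeta$ for some $\sigma\le b/(K+b)$. For that choice, $|v-\pi_1|\le\sigma K+b\le2b$, however large $K$ is.

The remaining discrepancy is a bounded vector in $\operatorname{ran}Q_1$. Remove it on $[3/2,2]$ by keeping $Q=Q_1$ and adding a constant vector to $\pi_1$. ∎

**Lemma 3.2.4.** *Let $J$ be a compact interval, $j\ge1$, and $f\in W^{j+1,\infty}(J;\mathbb R^d)$. Suppose that for some $t_*\in J$,*
$$f^{(j)}(t_*)\ne0,\qquad |J|\,\|f^{(j+1)}\|_{L^\infty(J)}\le\tfrac12|f^{(j)}(t_*)| .$$
*Then there is a nonempty set $Z\subset J$ of at most $j$ points, outside which $f\ne0$ and*
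$$|\dot f(t)|/|f(t)|\le C_j/\operatorname{dist}(t,Z).$$

*Proof.* Put $f_0=f$. For $i=1,\dots,j$, let $z_i$ minimize $|f_{i-1}|$ on $J$, and define
$$f_i(t)=\int_0^1\dot f_{i-1}\big(z_i+\sigma(t-z_i)\big)\,d\sigma .$$
Then $f_{i-1}(t)=f_{i-1}(z_i)+(t-z_i)f_i(t)$. By the choice of $z_i$,
$$|t-z_i|\,|f_i(t)|\le2|f_{i-1}(t)| .$$
So, where $f_i\neq0$ and $t\ne z_i$, we have $f_{i-1}\neq0$ and, almost everywhere,
$$\frac{|\dot f_{i-1}|}{|f_{i-1}|}\le\frac2{|t-z_i|}+2\,\frac{|\dot f_i|}{|f_i|}. \tag{3.6}$$

By construction, $j!\,f_j$ is an average of functions $f^{(j)}\circ\ell$, where $\ell:J\to J$ is affine with slope in $[0,1]$. The hypothesis therefore gives $j!\,|f_j|\ge\frac12|f^{(j)}(t_*)|$ and $|\dot f_j|/|f_j|\le1/|J|$. Iterating (3.6) proves the lemma with $Z=\{z_1,\dots,z_j\}$. ∎

### 3.3 Derivation of the Upper Bound

Suppose that $y$ and its derivatives up to order $k$ are bounded by $1$, and let $0<h\le1$. We construct a smooth flat pair with
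$$x(\pm1)=y(\pm1),\qquad|\dot x|\le C,\qquad\|\dot Q\|_p\le C/h,\qquad\|x-y\|_q\le Ch^{\min(k,s)}. \tag{3.7}$$

Put $f=\dot y$, $r=k-1$ and $\mu=\min(m,r)$. For each $t$, choose a projector $Q^t$ whose range contains $f(t),\dots,f^{(\mu-1)}(t)$. The Taylor polynomial of $f$ at $t$ of degree $\mu-1$ takes values in that range. If $\mu=0$, we use the zero polynomial.

At every junction $t$ between maneuvers we require $x(t)=y(t)$ and $Q(t)=Q^t$, so that the pieces fit together. On any interval $I$, Lemma 3.2.3 with $\dot x=v$ provides such a piece. If $D>0$ bounds $|f^{(\mu)}|$ on $I$, this piece satisfies
$$|\dot Q|\le C/|I|,\qquad |\dot x-\dot y|\le CD|I|^{\mu},\qquad |x-y|\le CD|I|^{\mu+1}. \tag{3.8}$$
When $r\le m$, equal intervals of length between $h/2$ and $h$ already give a flat pair satisfying (3.7). In the next three steps we assume $r>m$.

**Choice of the partition.** Define
$$\rho(t)=\max\Big\{h,\ \max_{m\le j<r}|f^{(j)}(t)|^{1/(r-j)}\Big\}\in[h,1].$$
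If $|t-t_*|\le\rho(t_*)/4$, Taylor's formula gives
$$|f^{(j)}(t)|\le e^{1/4}\rho(t_*)^{r-j}\le2\rho(t_*)^{r-j}\qquad(m\le j\le r). \tag{3.9}$$
In particular, $\rho(t)\le2\rho(t_*)$.

Start at $t_0=-1$. Put $t_{i+1}=t_i+\rho(t_i)/8$ if $1-t_i>\rho(t_i)/4$, and otherwise stop with $t_{i+1}=1$. For $J=[t_i,t_{i+1}]$, write $\rho_J=\rho(t_i)$. The last interval is longer than $\rho(t_{i-1})/8\ge\rho(t_i)/16$. Hence, for all $J$,
$$\rho_J/16\le|J|\le\rho_J/4,\qquad\text{and so}\quad\sum_J\rho_J\le32. \tag{3.10}$$

**Steering within one interval.** Fix $J$, write $\rho=\rho_J$, and set
$$\tau=\rho\,(h/\rho)^{p'}\le\rho .$$
Divide $J$ into $\lceil|J|/\tau\rceil$ equal cells. Their length lies between $\tau/16$ and $\tau$.

If $\rho=h$, there is only one cell, and we call it bad. If $\rho>h$, then $|f^{(j)}(t_i)|=\rho^{r-j}$ for some $m\le j<r$. By (3.9) and (3.10), Lemma 3.2.4 applies on $J$. In this case we call a cell bad if its distance from $Z$ is less than $\tau$.

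In both cases there are at most $C$ bad cells. The other cells form at most $C$ maximal runs, each of length at least $\tau/16$. On each bad cell, use (3.8) with $D=2\rho^{r-m}$. On each run, put $x=y$ and use Lemma 3.2.2.

**Effort and error.** Since $p>1$, the $L^p$ norm of $1/\operatorname{dist}(t,Z)$ over the runs is at most $C\tau^{-1/p'}$. The terms $1/|I|$ from the bad cells and the runs obey the same bound. Thus
$$\|\dot Q\|_{L^p(J)}\le C\tau^{-1/p'}=C\rho^{1/p}/h .$$
The error is supported on the bad cells. Using $h\le\rho\le1$, we obtain
$$\|x-y\|_{L^q(J)}\le C\rho^{r-m}\tau^{m+1+1/q}=C\rho^{1/q}\rho^k(h/\rho)^s\le C\rho^{1/q}h^{\min(k,s)} .$$
Sum the $p$th and $q$th powers using (3.10), or take maxima if the exponent is infinite. The bound on $\dot x$ follows from (3.8). This gives a flat pair satisfying (3.7).

**Smoothing.** Transport an orthonormal frame of $\operatorname{ran}Q$ by $\dot F=[\dot Q,Q]F$. Then $Q=FF^{\mathsf T}$, $|\dot F|\le2|\dot Q|$, and $\dot x=F\lambda$ with $\lambda$ bounded. Extend $F$ by constants and $\lambda$ by zero, and mollify both. This gives $F_i\to F$ uniformly, $\|\dot F_i\|_p\le\|\dot F\|_p$, and uniformly bounded $\lambda_i\to\lambda$ in $L^1$.

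Let $Y$ be the span of the ranges of all the $Q(t)$. Every $F_i(t)$ has range in $Y$. The matrices $\int F_iF_i^{\mathsf T}$ converge to $\int Q$, which is invertible on $Y$. So for large $i$ there are vectors $z_i\to0$ such that
$$\dot x_i=F_i(\lambda_i+F_i^{\mathsf T}z_i),\qquad x_i(-1)=x(-1),$$
gives $x_i(1)=x(1)$. Moreover $x_i\to x$ uniformly. The projector onto $\operatorname{ran}F_i$ has speed at most $C|\dot F_i|$. For large $i$ we therefore have a smooth flat pair satisfying (3.7).

Now represent a target in $\mathcal T_k(R)$ as in Section 2.3. Multiplying $x$ and $y$ by a constant preserves flat pairs, so (3.7) applies to it. Choose $h=C/M$ with $C$ large and use (2.4). Together with (3.3)–(3.5), this proves the following result.

**Theorem 3.3.1 (On the sharp tracking rate).** *Let $1\le m\le N-2$, let $k\ge1$ be an integer, and let $p,q,s$ satisfy (2.2). For every sufficiently large $R$ there are $c,C,M_0>0$ such that*
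$$cM^{-\min(k,s)}\le\sup_{\Omega_d\in\mathcal T_k(R)}\operatorname{err}(M,\Omega_d)\le CM^{-\min(k,s)}\qquad(M\ge M_0).$$
*Moreover:*

1. *The upper bound holds for every $R$ and is achieved by smooth motions.*
2. *The lower bound holds without the endpoint conditions. It is achieved by analytic targets, depending on $M$, whose residuals never vanish.*
3. *For every positive $\omega(M)\to0$, there is one $C^\infty$ target with $\operatorname{err}(M,\Omega_d)\ge\omega(M)M^{-s}$ along a sequence $M\to\infty$.*

## 4 Suslov's Tracking Problem for Rigid Body Motion

### 4.1 The Optimal Control Problem

Let $\mathfrak g=\mathfrak{so}(3)$ and $m=1$. The equation of motion in [1] is
$$\mathbb I\dot\Omega=(\mathbb I\Omega)\times\Omega-\frac{\langle\Omega,\dot\xi\rangle+\langle(\mathbb I\Omega)\times\Omega,\mathbb I^{-1}\xi\rangle}{\langle\xi,\mathbb I^{-1}\xi\rangle}\,\xi . \tag{4.1}$$
We use the cost on which the continuation in $\beta$ of [1, Section 5.2] is performed:
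$$J_\beta(\Omega,\xi)=\int_{-1}^1\Big[\frac\alpha4\big(|\xi|_0^2-1\big)^2+\frac\beta2|\dot\xi|_0^2+\frac\gamma2|\Omega-\Omega_d|_0^2\Big]dt .$$
Here $\alpha,\gamma>0$ are fixed, $0<\beta\le1$, and $|\cdot|_0$ is the standard norm of $\mathbb R^3$.

A pair $(\Omega,\xi)\in H^1$ is *admissible* if $\xi$ never vanishes, (4.1) holds, $\Omega(\pm1)=\Omega_d(\pm1)$, and $\langle\xi,\Omega\rangle=0$. Let $V_\beta(\Omega_d)$ be the infimum of $J_\beta$ over admissible pairs.

The numerical formulation in [1] omits the condition $\langle\xi,\Omega\rangle=0$. Everything below holds with either definition. Our constructions satisfy the condition, and our lower bounds do not use it.

### 4.2 Derivation of the Worst-Case Cost

**On shrinking the control vector.** A short vector $\xi$ can be turned cheaply, so we first show that shrinking it is too expensive. Suppose that $J_\beta\le c_0\sqrt\beta$, with $c_0$ small. The first term of the cost forces $|\xi|_0\ge3/4$ at some time. If also $|\xi|_0\le1/2$ at some time, then the arithmetic–geometric mean inequality, used as by Modica and Mortola [13], gives
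$$J_\beta\ge\sqrt{\alpha\beta/2}\int_{1/2}^{3/4}(1-\sigma^2)\,d\sigma .$$
This is impossible for small $c_0$.

Thus $|\xi|_0\ge1/2$ throughout, and $|\dot P|\le C|\dot\xi|_0$. After decreasing $c_0$, we also have $\|\Omega-\Omega_d\|_2\le1$. So, with $p=q=2$, every admissible pair with $J_\beta\le c_0\sqrt\beta$ defines a competitor and satisfies
$$J_\beta\ge c\big(\beta\|\dot P\|_2^2+\|\Omega-\Omega_d\|_2^2\big). \tag{4.2}$$

Conversely, take a smooth motion with the correct endpoints, and let $n(t)$ be a smooth unit vector spanning $\operatorname{ran}P(t)$. Then $\xi=\mathbb In/|\mathbb In|_0$ gives an admissible pair with
$$J_\beta\le C\big(\beta\|\dot P\|_2^2+\|\Omega-\Omega_d\|_2^2\big). \tag{4.3}$$

**Balancing the two terms.** Now $s=5$. Put $\nu=\min(k,5)$ and $M=\beta^{-1/(2\nu+2)}$, so that
$$\beta M^2=M^{-2\nu}=\beta^{\nu/(\nu+1)}\le\sqrt\beta .$$
Theorem 3.3.1 and (4.3) give $V_\beta\le C\beta^{\nu/(\nu+1)}$ on $\mathcal T_k(R)$.

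For the reverse inequality, take the target of (3.3) if $k\ge5$, and that of (3.4) otherwise. An admissible pair either has $J_\beta>c_0\sqrt\beta$ or satisfies (4.2). In the second case, $\|\dot P\|_2>M$ or $\|\Omega-\Omega_d\|_2\ge cM^{-\nu}$. Each alternative gives $J_\beta\ge c\beta^{\nu/(\nu+1)}$. The same argument applies to (3.5) with $\beta_i=M_i^{-12}$. We have proved the following.

**Theorem 4.2.1 (On the worst-case optimal cost).** *Fix the inertia, the energy, $\alpha,\gamma>0$, an integer $k\ge1$, and a sufficiently large $R$. Let $\nu=\min(k,5)$. For all sufficiently small $\beta$,*
$$c\,\beta^{\nu/(\nu+1)}\le\sup_{\Omega_d\in\mathcal T_k(R)}V_\beta(\Omega_d)\le C\beta^{\nu/(\nu+1)} .$$
*For every positive $\omega(\beta)$ tending to zero with $\beta$, there is one $C^\infty$ target with $V_\beta(\Omega_d)\ge\omega(\beta)\beta^{5/6}$ along a sequence $\beta\to0$.*

For $k=1,2,3,\dots$ the exponents are $\frac12,\frac23,\frac34,\frac45,\frac56,\frac56,\dots$

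**Remark 4.2.2 (On a fixed analytic target).** A nonzero analytic residual is a scalar polynomial times a nowhere vanishing analytic vector. Pointing $\mathbb I^{-1}\xi$ along that vector tracks the target exactly. Each such target therefore has $V_\beta=O(\beta)$, even if its residual has zeros. The family (3.2) shows that this estimate is not uniform, even on a compact analytic one-parameter family.

## 5 Continuation from the Singular Solution

### 5.1 Two Ways to Follow a Target with an Almost-Zero

We return to the target $\Omega_d^a$ of (3.2), for which $y=(t^2/2,\,at)$. Write $A(t)=A(t,y(t))$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. The residual is
$$w=t\,A(t)e_1+a\,A(t)e_2 .$$
This target has all three properties required in [1, Section 5.1]. The *singular solution* constructed there is
$$\Omega_p=\Omega_d^a,\qquad \xi_p=\mathbb Iw/|\mathbb Iw|_0 .$$
Since $|w|\ge c\,(t^2+a^2)^{1/2}$ and $|\dot w|\le C$,
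$$J_\beta(\Omega_p,\xi_p)\le C_1\beta/a, \tag{5.1}$$
with $C_1$ independent of $a$ and $\beta$. Near $t=0$, the vector $\xi_p$ makes almost a half-turn.

Alternatively, we can hold $\xi$ nearly still and let the reaction torque change sign. Choose a smooth odd function $\varphi$ with $\varphi(\sigma)=1/\sigma$ for $|\sigma|\ge1$ and $\int_0^1\sigma\varphi(\sigma)\,d\sigma=1$. Put
$$\tau=\beta^{1/6},\qquad\vartheta(t)=\frac a\tau\,\varphi(t/\tau),\qquad\dot x=t\,(1,\vartheta),\qquad x(0)=0 .$$
Let $Q$ project onto $(1,\vartheta)$. Then $x=y$ for $|t|\ge\tau$, and $|x-y|\le Ca\tau$ elsewhere. Also $|\dot x|\le C$ and $\|\dot Q\|_2^2\le Ca^2\tau^{-3}$. By (2.4) and (4.3),
$$V_\beta(\Omega_d^a)\le C\big(\beta+\beta a^2\tau^{-3}+a^2\tau^3\big)\le C\big(\beta+a^2\sqrt\beta\,\big). \tag{5.2}$$

### 5.2 Derivation of a Barrier to Continuation

We show that continuation cannot undo the half-turn. Define
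$$u(t)=A(t)e_1/|A(t)e_1|,\qquad S(t)=\langle\xi(t),u(t)\rangle .$$
Since $(w,u)=t|A(t)e_1|+O(a)$, the singular solution satisfies, for small $a$,
$$S(-1)<0<S(1). \tag{5.3}$$

**Lemma 5.2.1.** *There are $c_*,c_1>0$, independent of $a$ and $\beta$, with the following property. Suppose that an admissible pair has $J_\beta\le c_0\sqrt\beta$ and $S(t_*)=0$. Let $0<\tau\le c_*$ and $W=\max(|t_*|,\tau)$. If $a\le c_*W$, then*
$$J_\beta\ge c_1\min\big(\beta/\tau,\ W^2\tau^3\big).$$

*Proof.* Let $I\subset[-1,1]$ have length $\tau$ and contain $t_*$, and let $\sigma\in[0,1]$ be the affine coordinate on $I$. Then $W/2\le\max_I|t|\le2W$.

The vector $e=u(t_*)$ satisfies $P(t_*)e=0$, and on $I$ we have
$$(e,w)=t\big(|A(t_*)e_1|+O(\tau)\big)+O(a).$$
The function $\psi=\sigma(1-\sigma)\,t/W$ meets the conditions of Lemma 3.1.1. Equivalence of norms on affine functions gives $\int_I\sigma(1-\sigma)t^2\,dt\ge c\tau W^2$. Hence
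$$\int_I\psi\,(e,w)\,dt\ge\tau\,(cW-CW\tau-Ca),\qquad\int_I|w|\,dt\le C\tau(W+a).$$
Take $c_*$ small. If $\theta_I\le c_*$, then (3.1) yields $\|\Omega-\Omega_d\|_2\ge cW\tau^{3/2}$. Otherwise $\|\dot P\|_2^2\ge c_*^2/\tau$. In both cases (4.2) gives the claim. ∎

**The barrier.** Let $\beta$ be small and choose
$$a=(2C_1/c_1)\,\beta^{1/4}. \tag{5.4}$$
By (5.2), $V_\beta\le C\beta$. Let $\Sigma$ be the set of admissible pairs with $J_\beta\le J_\beta(\Omega_p,\xi_p)$, equipped with the uniform topology. By (5.1), every pair in $\Sigma$ satisfies
$$J_\beta\le\tfrac12c_1\beta^{3/4}\le c_0\sqrt\beta .$$

If $S(1)=0$ or $S(-1)=0$, Lemma 5.2.1 with $\tau=\beta^{1/4}$ gives $J_\beta\ge c_1\beta^{3/4}$. So neither can occur in $\Sigma$. The subset $\Sigma_0\subset\Sigma$ defined by (5.3) is therefore open and closed in $\Sigma$, and it contains the singular solution.

Every pair in $\Sigma_0$ has $S(t_*)=0$ at some time. Apply the lemma with $\tau=\beta^{1/6}$, which is allowed because $a/\tau=O(\beta^{1/12})$. We obtain
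$$J_\beta\ge c_1\beta^{5/6}\qquad\text{on }\Sigma_0. \tag{5.5}$$

**Continuation stays behind the barrier.** By a *continuation branch* we mean a family of admissible pairs $(\Omega_b,\xi_b)$, $0<b\le\beta$, with three properties:

- Each pair is a stationary point of $J_b$ with (4.1) adjoined by a costate, as in the boundary value problem of [1, Section 4.4].
- The family is continuous and piecewise $C^1$ in $b$, as a map into $C^1([-1,1])$.
- It converges in $H^1$ to the singular solution as $b\to0$.

Put $j(b)=J_b(\Omega_b,\xi_b)$. The derivative of the pair with respect to $b$ satisfies the linearization of (4.1) and leaves $\Omega(\pm1)$ fixed. By stationarity, it contributes nothing to $j'$. Hence
$$j'(b)=\frac12\int|\dot\xi_b|_0^2\,dt\le j(b)/b ,$$
and $j(b)/b$ is nonincreasing. Since $j(0+)=0$, the same identity shows that $j(b)/b\to\frac12\int|\dot\xi_p|_0^2\,dt$ as $b\to0$. Therefore
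$$J_\beta(\Omega_b,\xi_b)\le\frac\beta b\,j(b)\le\frac\beta2\int|\dot\xi_p|_0^2\,dt=J_\beta(\Omega_p,\xi_p).$$
The whole branch lies in $\Sigma$, and by connectedness it lies in $\Sigma_0$.

**A local minimum behind the barrier.** Take a minimizing sequence for $J_\beta$ in $\Sigma_0$. Along it, $\xi$ is bounded in $H^1$, $|\xi|_0\ge1/2$, and $\Omega$ is bounded in $L^2$. Equation (4.1) gives
$$|\dot\Omega|\le C\big(|\Omega|^2+|\Omega|\,|\dot\xi|_0\big).$$
This bounds $\dot\Omega$ in $L^1$, hence $\Omega$ uniformly, and hence $\dot\Omega$ in $L^2$.

A subsequence converges uniformly and weakly in $H^1$. Equation (4.1) is affine in the derivatives, so the limit is admissible. By lower semicontinuity it lies in $\Sigma$, and so it lies in $\Sigma_0$ and minimizes $J_\beta$ there. All nearby admissible pairs satisfy (5.3). They either belong to $\Sigma_0$ or cost more than the singular solution. The limit is thus a local minimizer, and we have proved the following.

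**Theorem 5.2.2 (On the limits of continuation).** *Fix the inertia, the energy, and $\alpha,\gamma>0$. For every sufficiently small $\beta$, the analytic target $\Omega_d^a$ with $a$ given by (5.4) has a nowhere vanishing residual, and:*

1. *Its optimal cost satisfies $V_\beta\le C\beta$.*
2. *Every pair connected to the singular solution within the sublevel set $\Sigma$ has $J_\beta\ge c\beta^{5/6}$. This includes the endpoint of every continuation branch.*
3. *The functional $J_\beta$ has a local minimizer in the uniform topology whose cost is at least $c\beta^{5/6}$.*

**Remark 5.2.3 (On the scope of the example).** We do not assert that a continuation branch exists. Either no branch reaches $\beta$, or its endpoint costs at least $c\beta^{-1/6}$ times the optimum. By part 3, a test of local minimality cannot exclude such a gap. The theorem does not contradict the spiral computations of [1], which use additional cost terms and claim only local optimality.

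## 6 Conclusions

We have found the worst-case order of the tracking error for Suslov's problem steered by $1\le m\le N-2$ constraints, on a fixed energy level and time interval. With quadratic effort and error, smoothness of the target improves the rate up to $2m+3$ derivatives and no further. A single almost-zero of the required torque causes this limit. For the rigid body it gives the worst-case cost $\beta^{5/6}$, and it can trap continuation from the singular solution far above the optimum.

We have not determined the best constants, nor treated the range $q<p'$ or a penalty on $\dot\Omega$. Our controls also use advance knowledge of the target. Whether a controller that sees only its past can attain the same exponents remains open.
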